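\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathcal E}
\newcommand{\R}{\mathbb R}
\newcommand{\PoA}{\mathsf{PoA}}
\newcommand{\SC}{\mathsf{SC}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dep}{dep}

\title{Phase Transitions of the Price of Anarchy\\ in Large Tree-Like Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
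In a nonatomic routing game the price of anarchy, as a function of the demand, typically has a kink where the set of optimal routes changes. We ask whether these phase transitions remain visible as the network grows. We consider bounded-degree expanders with minimum degree at least three whose small subgraphs are almost trees, such as random regular graphs. The demand is spread over the origin-destination pairs. Each street has the same polynomial cost in both directions, with nonnegative bounded coefficients, and with constant and leading coefficients bounded away from zero.

We prove that, if the slopes of the costs are bounded away from zero, then every subsequential limit of the price-of-anarchy function is continuously differentiable, however the costs are placed on the network. No universal H\"older exponent holds for the derivative, even with affine costs. For BPR costs of any degree at least two the conclusion fails: on every such sequence of networks, changing the free-flow times of an arbitrarily small fraction of otherwise identical streets can produce a nondifferentiable limit. If instead the free-flow times are balanced, for instance constant on a regular graph, then every limit is real analytic.
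\end{abstract}

\section{Introduction}\label{se:intro}

The standard prediction for traffic in a congested network is the Wardrop equilibrium. Each edge has a travel time that increases with its load, each origin-destination (OD) pair has a demand, and only the fastest paths are used. The price of anarchy (PoA) divides the total travel time at equilibrium by the smallest total travel time that a planner could achieve.

In a fixed network the PoA is usually not a smooth function of the demand. It has kinks at demand levels where some route starts or stops being optimal. These levels are called phase transitions by \citet{CDSb}. For proportional demands and costs with positive derivative, they determined the direction in which the derivative of the PoA jumps when the set of optimal routes expands or contracts. Their hypothesis leaves out the Bureau of Public Roads (BPR) costs $b+ax^d$ with $d\ge2$, which are the ones most used in practice.

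In statistical physics a phase transition means something more: a singularity that is still present when the size of the system tends to infinity. The distinction also matters for traffic. A network with $n$ vertices has about $n^2$ commodities, each with its own changes of route. These events could blur into a smooth curve, so that the local trend of the PoA is a reliable guide to nearby demands. They could also accumulate and leave a singularity in the aggregate. The number of commodities does not decide the matter, since on a square grid with two kinds of affine roads a kink survives in the limit (Example~\ref{ex:grid}). In this paper we study the question for large networks that look locally like trees. The answer turns out to depend on the hypothesis of positive derivatives.

\subsection{Our Results}

We work with \emph{tree-like} sequences of networks. These are expanders with degrees between $3$ and a constant, in which small subgraphs have almost as few streets as a tree. The costs are polynomials that satisfy the uniform bounds \eqref{eq:costs} and agree in the two directions of each street. The demand is \emph{diffuse}, meaning that no OD pair has more than a constant times its even share. The costs need not be random. Under these assumptions the PoA converges along subsequences to a function of the normalized total demand, and we prove the following about its limits.
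\begin{enumerate}[label=(\arabic*)]
\item If the slopes of the costs are bounded away from zero, every limit is of class $\mathcal C^1$ (Theorem~\ref{th:smooth}(i)). No placement of the costs can preserve a kink.
\item For every $\alpha\in(0,1]$ there are affine costs for which the derivative of a limit is not $\alpha$-H\"older (Theorem~\ref{th:singular}(ii)).
\item For BPR costs of every degree $d\ge2$, and on every tree-like sequence, suitable free-flow times give a nondifferentiable limit (Theorem~\ref{th:singular}(i)). This happens although almost all streets are in use at every positive demand.
\item If the free-flow times are balanced in the sense of Definition~\ref{de:balanced}, every limit is real analytic (Theorem~\ref{th:smooth}(ii)). This covers BPR costs on a regular graph with a common free-flow time and heterogeneous capacities.
\end{enumerate}

As a preliminary step we replace the Wardrop equilibrium by a single-commodity logit model on the same graph (Theorem~\ref{th:approx}). The PoA of this model is analytic for each $n$, but by (2) and (3) this says little about its limits. The proof of (1) writes the sensitivity equations in terms of a Markov chain with signs, and uses a cancellation that occurs wherever three streets meet. The proofs of (2) and (3) hide in the graph a hierarchy of sparse and almost isolated express networks, each of which fills at a prescribed demand.

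\subsection{Related Work}

The model is due to \citet{War} and \citet{BMW}. Worst-case bounds for its PoA begin with \citet{RT}. The dependence on the demand was examined numerically by \citet{YGJ} and \citet{OCW}, and the limits of light and heavy traffic were studied by \citet{CCMS}. The intermediate range is the subject of \citet{CDSa,CDSb}. More recently, \citet{WSW} described the set of demand vectors at which the PoA is not differentiable, and \citet{DAm} showed that its shape between breakpoints can differ for quartic and affine costs. In these works the network is fixed.

Large random networks with one OD pair were considered by \citet{VR}, in connection with Braess's paradox. \citet{Ski} studied the PoA of a random lattice numerically, and \citet{BCa} obtained continuum limits of equilibria on grids. The closest question to ours is that of \citet{Ald}, who computed by a nonrigorous cavity method the limiting cost-volume curve of an optimal single-commodity flow in a locally tree-like network. Congested routing on random graphs was also investigated by \citet{YS} and \citet{HPZ}.

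Several ingredients of our arguments have earlier sources. Logit assignment through a Markov chain, and its formulation in terms of entropy, are due to \citet{Aka96,Aka97} and \citet{BCo}. There the entropy represents noise in the users' choices, whereas here it comes from the dispersion of their destinations. The scale $n/\log n$ for uniform flows in expanders comes from \citet{LR}. The relation between entropy and distances in sparse graphs is familiar from \citet{AHL} and from the study of cutoff at the entropic time \citep{BLPS,BL}. Distances and edge flows for independent edge weights were analyzed by \citet{BHH} and \citet{AB}. Equilibrium costs depend on the whole graph, so we need an estimate that holds for all weights at once, and we prove it in Appendix~\ref{se:missing}. The idea that rare regions can create singularities goes back to \citet{Gri}.

\subsection{Organization of the paper}

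Section~\ref{se:model} defines the model. Section~\ref{se:markov} introduces the logit approximation and the limits of the PoA. The main theorems are stated and discussed in Section~\ref{se:main}, and proved in Sections~\ref{se:proof1} and~\ref{se:proof2}. The remaining proofs are in Appendix~\ref{se:missing}, and the main symbols are collected in Appendix~\ref{se:symbols}.

\section{Network games with many commodities}\label{se:model}

A network $G_n$ is a connected simple graph with $n$ vertices. Its links are called \emph{streets}. Each street consists of two opposite directed \emph{edges} $e$ and $\bar e$, and $\E$ is the set of edges. If $f$ leaves the head of $e$ and $f\neq\bar e$, we write $e\to f$, call $f$ a \emph{successor} of $e$, and call $(e,f)$ a \emph{turn}. A \emph{walk} is a sequence of edges joined by turns, so walks never make U-turns. Distinct edges with the same tail are \emph{siblings}; the siblings of $e$ are the successors of $\bar e$. For $z\in\R^\E$ we write
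\[
\av z=\frac1n\sum_{e\in\E}z_e .
\]
Products and absolute values of vectors are taken componentwise. We fix a constant $K\ge2$ and integers $\Delta\ge3$ and $d\ge1$.

\begin{definition}\label{de:treelike}
A sequence $(G_n)$, indexed by an infinite set of integers, is \emph{tree-like} if:
\begin{enumerate}[label=(N\arabic*)]
\item all degrees lie between $3$ and $\Delta$;
\item every set $S$ of at most $n/2$ vertices is joined to its complement by at least $|S|/K$ streets;
\item for every $\eta>0$ there is $\delta>0$ such that, for large $n$, every set $S$ of at most $\delta n$ vertices spans at most $(1+\eta)|S|$ streets.
\end{enumerate}
\end{definition}

A random $k$-regular graph with $k\ge3$ has these properties with probability tending to one, for a suitable $K$. Property (N2) is proved by \citet{Bol}. For (N3), the expected number of offending sets of size $s$ in the configuration model is at most $(C(s/n)^\eta)^s$, with $C$ independent of $s$ and $n$. The sum over $s\le\delta n$ tends to zero if $\delta$ is small.

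Throughout the paper the cost functions, which may depend on $n$, satisfy
\begin{equation}\label{eq:costs}
c_e(x)=c_{\bar e}(x)=\sum_{j=0}^d c_{e,j}\,x^j,\qquad
0\le c_{e,j}\le K,\qquad c_{e,0}\ge\frac1K,\quad c_{e,d}\ge\frac1K .
\end{equation}
The cost of an edge depends on its own load only. We call $c_e(0)$ the \emph{free-flow time}. We put $\Phi_e(x)=\int_0^xc_e$, so that $\Phi(x)=\av{\Phi_e(x_e)}$ is the normalized Beckmann potential.

\subsection{Equilibria and price of anarchy}

Every ordered pair $(o,v)$ of distinct vertices has a demand $\mu^{(o,v)}\ge0$, which may use all simple paths from $o$ to $v$. For $\tau\in\R_+^\E$, let $\dist_\tau$ be the shortest-path distance with edge lengths $\tau$. The loads $x$ of any feasible flow satisfy
\begin{equation}\label{eq:wardrop}
\sum_e\tau_ex_e\ge\sum_{o,v}\mu^{(o,v)}\dist_\tau(o,v).
\end{equation}
A flow with loads $x^*$ is a \emph{Wardrop equilibrium} if equality holds for $\tau^*_e=c_e(x^*_e)$. The equilibrium loads are the unique minimizer of $\Phi$ among feasible loads \citep{BMW}.

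The social cost of $x$ is $\sum_ex_ec_e(x_e)$. We denote its equilibrium value by $\SC^*_n(\mu)$ and its minimum by $\widetilde{\SC}_n(\mu)$, and we set $\PoA_n=\SC^*_n/\widetilde{\SC}_n$. The optimum is the equilibrium for the marginal costs $\tilde c_e(x)=(xc_e(x))'$, which satisfy \eqref{eq:costs} with $(d+1)K$ in place of $K$.

Let $|\mu|>0$ be the total demand. Typical routes have about $\log n$ edges, up to a constant factor, so we measure the demand by
\[
t(\mu)=\frac{|\mu|\log n}{n}.
\]

\begin{definition}\label{de:limit}
A demand is \emph{diffuse} if $\mu^{(o,v)}\le K|\mu|/n^2$ for all $o,v$. A function $\Pi$ on $(0,\infty)$ is a \emph{limit PoA function} if, along some subsequence, $\PoA_n(\mu)-\Pi(t(\mu))\to0$ uniformly over the diffuse demands with $t(\mu)$ in any compact subset of $(0,\infty)$.
\end{definition}

From now on $(G_n)$ is tree-like and $I\subset(0,\infty)$ is a compact interval. Unless otherwise stated, $C$ is a positive constant that depends only on $K,\Delta,d,I$ and may change from line to line.

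\section{Markovian equilibria and limits of the PoA}\label{se:markov}

A \emph{circulation} is a family $y$ of nonnegative flows on the turns such that, for every edge $e$,
\[
x_e:=\sum_{f:\,e\to f}y_{ef}=\sum_{g:\,g\to e}y_{ge}.
\]
Its \emph{entropy} is $H(y)=\frac1n\sum_{e\to f}y_{ef}\log(x_e/y_{ef})$. The contribution of each edge $e$ is nonnegative, concave and positively homogeneous, hence superadditive. Also $H(y)\le\av x\log\Delta$. The circulation $y^\circ$ that splits a unit load on each edge equally among its successors has $H(y^\circ)\ge(|\E|/n)\log2\ge1$.

For any $u\in\R^\E$, Jensen's inequality gives $\sum_fy_{ef}(u_f+\log(x_e/y_{ef}))\le x_e\log\sum_fe^{u_f}$, where $f$ runs over the successors of $e$. Summing over $e$ we obtain
\begin{equation}\label{eq:gibbs}
H(y)\le\Big\langle x_e\Big(\log\sum_{f:\,e\to f}e^{u_f}-u_e\Big)\Big\rangle .
\end{equation}

\begin{definition}\label{de:markov}
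A \emph{Markovian equilibrium} is a pair $\lambda>0$, $\varphi\in(0,\infty)^\E$ such that
\begin{equation}\label{eq:markov}
\varphi_e=e^{-\tau_e/\lambda}\psi_e,\qquad\text{where}\quad
\psi_e=\sum_{f:\,e\to f}\varphi_f,\quad x_e=\varphi_e\psi_{\bar e},\quad\tau_e=c_e(x_e).
\end{equation}
\end{definition}

Since $x_ee^{c_e(x_e)/\lambda}=\psi_e\psi_{\bar e}$, we have $x_e=x_{\bar e}$. Therefore $y_{ef}=\varphi_{\bar e}\varphi_f$ is a circulation with loads $x$. Its turning probabilities are
\[
P_{ef}=\frac{\varphi_f}{\psi_e}=e^{-\tau_e/\lambda}\frac{\varphi_f}{\varphi_e},
\]
and $x$ is an invariant measure for $P$. We call $t=H(y)$ the \emph{demand} of the equilibrium. The formula for $P$, and \eqref{eq:gibbs} with $u=\log\varphi$, give
\begin{equation}\label{eq:vi}
\lambda t=\av{\tau x},\qquad\lambda H(y')\le\av{\tau x'}\quad\text{for every circulation $y'$ with loads $x'$.}
\end{equation}

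The next two lemmas are proved in Appendix~\ref{se:missing}, and the third in Section~\ref{se:proof1}.

\begin{lemma}\label{le:exist}
For $\lambda>0$, the nonzero circulations that maximize $\lambda H(y)-\Phi(x)$ are exactly those of the Markovian equilibria with parameter $\lambda$. For each $\lambda$ there is at most one such equilibrium. For each $t>0$ there is exactly one Markovian equilibrium with demand $t$.
\end{lemma}

We denote its parameter by $\lambda_n(t)$ and its loads by $x(t)$.

\begin{lemma}\label{le:bounds}
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $\lambda\le\Lambda$, then all $\varphi_e$ and $x_e$ are bounded by a constant that depends only on $\Lambda,\Delta,d$ and the lower bounds in \eqref{eq:costs}.
\item If $t\in I$, then $1/C\le\lambda\le C$ and $\av{|\log\varphi|}\le C$.
\end{enumerate}
\end{lemma}

For $0<\gamma<1$, call a vertex \emph{$\gamma$-good} if $\varphi_e\ge\gamma$ for all edges entering or leaving it. By part (b), for $t\in I$,
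\begin{equation}\label{eq:good}
\text{at most $Cn/\log(1/\gamma)$ vertices are not $\gamma$-good.}
\end{equation}

\begin{lemma}\label{le:diff}
The functions $\lambda_n(t)$ and $x(t)$ are real analytic, with $0<\lambda_n'(t)\le d\,\lambda_n(t)/t$. The derivative of $t\mapsto\Phi(x(t))$ is $\lambda_n(t)$.
\end{lemma}

Let $\tilde\lambda_n(t)$ and $\tilde x(t)$ be the same objects for the marginal costs, and put $W_n(t)=\av{\tilde x_e(t)\,c_e(\tilde x_e(t))}$. By Lemma~\ref{le:diff}, $W_n'=\tilde\lambda_n$. The following approximation is proved in Appendix~\ref{se:missing}.

\begin{theorem}\label{th:approx}
Let $(G_n)$ be tree-like and assume \eqref{eq:costs}. Uniformly over the diffuse demands with $t=t(\mu)\in I$,
\[
\av{|x^*-x(t)|^{d+1}}\to0
\qquad\text{and}\qquad
\PoA_n(\mu)-\frac{t\lambda_n(t)}{W_n(t)}\to0 .
\]
\end{theorem}

\begin{corollary}\label{co:limit}
Under the same assumptions, every subsequence has a limit PoA function. Every limit PoA function has the form $\Pi(t)=t\lambda(t)/W(t)$, where $\lambda$ and $W$ are locally uniform limits of $\lambda_n$ and $W_n$ along a subsequence. The function $W$ is positive and has a locally Lipschitz derivative.
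\end{corollary}

\begin{proof}
By Lemmas~\ref{le:bounds} and~\ref{le:diff}, the functions $\lambda_n$, $W_n$ and $W_n'$ are uniformly bounded and uniformly Lipschitz on $I$. Moreover $W_n(t)\ge\av{\tilde x}/K\ge t/(K\log\Delta)$. The claims follow from the Arzel\`a--Ascoli theorem and Theorem~\ref{th:approx}.
\end{proof}

\begin{remark}\label{re:used}
Two features of finite networks disappear in the limit. First, only the total demand matters, so it is irrelevant whether a diffuse demand grows proportionally. Second, no positive fraction of the streets opens or closes at a positive demand. Indeed, $x_e\ge\gamma^2$ for every edge leaving a $\gamma$-good vertex. By \eqref{eq:good} and Theorem~\ref{th:approx}, only $o(n)$ edges have $x_e^*=0$.
\end{remark}

\section{Behavior in large networks}\label{se:main}

We now describe the smoothness of the limit PoA functions. One of our conditions involves the free-flow times only.

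\begin{definition}\label{de:balanced}
The free-flow times are \emph{balanced} if for every $n$ there are $\lambda_0>0$ and $\pi\in[1/K,K]^\E$ such that $\pi_e=e^{-c_e(0)/\lambda_0}\sum_{f:\,e\to f}\pi_f$ for all $e$.
\end{definition}

For example, a common free-flow time $b$ on a $k$-regular graph is balanced, with $\pi\equiv1$ and $\lambda_0=b/\log(k-1)$.

\begin{theorem}\label{th:smooth}
Let $(G_n)$ be tree-like, let the costs satisfy \eqref{eq:costs}, and let $\Pi$ be a limit PoA function.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $c_e'(0)\ge1/K$ for all $e$ and $n$, then $\Pi$ is of class $\mathcal C^1$ on $(0,\infty)$.
\item If the free-flow times are balanced, then $\Pi$ is real analytic on $(0,\infty)$.
\end{enumerate}
\end{theorem}

The next theorem shows that the hypothesis in (i) cannot be dropped, and that its conclusion cannot be replaced by $\mathcal C^{1,\alpha}$ for any fixed $\alpha>0$.

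\begin{theorem}\label{th:singular}
Let $(G_n)$ be any tree-like sequence, and consider costs $c_e(x)=b_e+x^d$ with $b_e=b_{\bar e}$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Let $d\ge2$. There is $K$ such that, for every $\vartheta>0$, one can choose free-flow times in $[1/K,K]$, equal to $1$ on all but $\vartheta n$ edges, for which some limit PoA function is not differentiable at some $t>0$.
\item Let $d=1$ and $\alpha\in(0,1]$. There are $K$ and free-flow times in $[1/K,K]$ for which the derivative of some limit PoA function is not locally $\alpha$-H\"older.
\end{enumerate}
\end{theorem}

\begin{remark}
Both theorems concern limits. They give no rate of convergence, and they do not bound the jump of the derivative at an individual breakpoint of a finite network. In Theorem~\ref{th:singular}(i) we do not claim that one-sided derivatives exist at the singular point. The free-flow times in that construction are chosen adversarially, and we do not know whether independent random free-flow times can give a nondifferentiable limit.
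\end{remark}

\begin{example}\label{ex:types}
Suppose that $G_n$ is $k$-regular and that every vertex meets exactly one street of each of $k$ types, with costs $c_1,\dots,c_k$. Averaging a circulation over the vertices does not increase $\Phi$ or decrease $H$. By Lemma~\ref{le:exist}, the flows $\varphi_{\bar e}\varphi_f$, and hence $\varphi$, depend only on the types. With $p_i=\varphi_i/\sum_j\varphi_j$, the equilibrium conditions become
\[
p_i=\frac1{1+e^{c_i(x_i)/\lambda}},\qquad\sum_ip_i=1,\qquad
x_i\propto p_i(1-p_i),\qquad\sum_ix_ic_i(x_i)=\lambda t .
\]
These equations do not involve $n$, so the whole sequence $\PoA_n$ converges. The free-flow times are balanced for a suitable $K$: take $\pi_i=1/(1+e^{c_i(0)/\lambda_0})$, with $\lambda_0$ such that $\sum_i\pi_i=1$. Hence the limit is real analytic, and even the slowest type carries traffic at every positive demand.
\end{example}

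Road maps are not expanders, and the following example shows that some assumption on the geometry is needed.

\begin{example}\label{ex:grid}
Consider the square grid on a torus of even side, with $n$ vertices. Streets along even rows and even columns cost $1+x$, and the others cost $2+x$. Take a uniform demand, scaled so that the sum over all pairs of demand times graph distance is $2nt$. By symmetry the equilibrium has a load $x_i$ and a cost $\tau_i$ on each of the $2n$ edges of type $i$. Feasibility gives $x_1+x_2\ge t$.

Any two vertices are joined by a path that exceeds their graph distance by $O(1)$ edges and uses $O(1)$ edges of the more expensive type. Since $|\mu|=o(n)$, the equilibrium condition gives
\[
\tau_1x_1+\tau_2x_2\le t\min(\tau_1,\tau_2)+o(1)\max(\tau_1,\tau_2).
\]
Thus $(x_1,x_2)$ converges to the equilibrium of two parallel links with demand $t$. The same argument applies to the optimum, whose limiting cost is $\mathcal C^1$. The limiting equilibrium cost is $1+t$ for $t\le1$ and $(3+t)/2$ for $t\ge1$. So the limit of the PoA has a kink at $t=1$, although all slopes equal $1$.
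\end{example}

\section{Proof of Theorem~\ref{th:smooth}}\label{se:proof1}

Consider a Markovian equilibrium with $t\in I$. In the variables $u=\log\varphi$, system \eqref{eq:markov} reads
\begin{equation}\label{eq:system}
u_e-\log\psi_e+c_e(\varphi_e\psi_{\bar e})/\lambda=0,\qquad e\in\E .
\end{equation}
Put $s_e=x_ec_e'(x_e)/\lambda=s_{\bar e}>0$, and define
\[
(Tz)_e=\frac{(Pz)_e-s_e(Pz)_{\bar e}}{1+s_e},\qquad q_e=\frac{\tau_e}{\lambda^2(1+s_e)} .
\]
The Jacobian of \eqref{eq:system} with respect to $u$ is $\operatorname{diag}(1+s)(\mathrm{Id}-T)$. Row $e$ of $T$ is positive on the successors of $e$, negative on its siblings, and zero elsewhere. The matrix $|T|$ of absolute values is stochastic. It has $x$ as an invariant measure, because $x$ and $s$ are symmetric under reversal and $x$ is invariant for $P$.

Three mutual siblings cannot all have opposite signs. The next lemma turns this observation into an estimate that is uniform in $n$.

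\begin{lemma}\label{le:cancel}
For every $\gamma\in(0,1)$ there is $C_\gamma$, independent of $n$ and $t\in I$, such that for all $z\in\R^\E$
\[
\sum_{e\text{ leaving a $\gamma$-good vertex}}|z_e|\le C_\gamma\sum_{e\in\E}|(z-Tz)_e| .
\]
\end{lemma}

\begin{proof}
Let $\rho=z-Tz$, and choose $\sigma_e\in\{-1,1\}$ with $\sigma_ez_e=|z_e|$. Define
\begin{equation}\label{eq:gain}
g_e=\sum_f\big(|T_{ef}||z_f|-\sigma_eT_{ef}z_f\big)=(|T||z|)_e-|z_e|+\sigma_e\rho_e .
\end{equation}
Every term of the sum is nonnegative. By the invariance of $x$,
\begin{equation}\label{eq:totalgain}
\sum_ex_eg_e=\sum_ex_e\sigma_e\rho_e\le C\sum_e|\rho_e| .
\end{equation}

Fix a $\gamma$-good vertex. Each edge $e$ leaving it has $x_e\ge\gamma^2$ and $s_e\ge\gamma^{2d}/C$. Hence $|T_{ef}|\ge\beta$ for any two distinct edges $e,f$ leaving it, where $\beta>0$ depends on $\gamma$ but not on $n$ or $t$. There are at least three such edges, so two of them, $e$ and $e'$, have $\sigma_e=\sigma_{e'}$. Since $T_{e'e}<0$, we get $g_{e'}\ge2\beta|z_e|$. For every sibling $f$ of $e$, \eqref{eq:gain} then gives
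\[
\beta|z_f|\le(|T||z|)_e\le g_e+\frac{g_{e'}}{2\beta}+|\rho_e| .
\]
Sum these bounds over the good vertices, and use $x_e,x_{e'}\ge\gamma^2$ and \eqref{eq:totalgain}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:diff}]
For small $\gamma$ every vertex is $\gamma$-good, so $\mathrm{Id}-T$ is invertible by Lemma~\ref{le:cancel}. By the implicit function theorem, each Markovian equilibrium lies on an analytic branch of Markovian equilibria parameterized by $\lambda$. Let $a$, $\xi$ and $\chi$ be the derivatives of $u$, $x$ and $t$ with respect to $\lambda$. Then
\begin{equation}\label{eq:linear}
a=Ta+q,\qquad\xi_e=\xi_{\bar e}=x_e\big(a_e+(Pa)_{\bar e}\big),\qquad\lambda\chi=\av{\tau\xi}.
\end{equation}
The last identity is the first-order condition, along the branch, for the maximum in Lemma~\ref{le:exist}. The first identity can be rewritten as
\begin{equation}\label{eq:linear2}
\lambda\big(a_e-(Pa)_e\big)+c_e'(x_e)\xi_e=\tau_e/\lambda .
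\end{equation}
By symmetry, Jensen's inequality and the invariance of $x$,
\[
\sum_e\xi_e\big(a_e-(Pa)_e\big)=\sum_e\xi_e\big(a_e-(Pa)_{\bar e}\big)=\sum_ex_e\big(a_e^2-(Pa)_e^2\big)\ge0 .
\]
Multiplying \eqref{eq:linear2} by $\xi_e$, or by $x_e$, and summing, we obtain respectively
\begin{equation}\label{eq:energy}
\av{c'(x)\xi^2}\le\chi,\qquad\av{c'(x)x\xi}=t .
\end{equation}
Since $xc_e'(x)\le d\,c_e(x)$, the Cauchy--Schwarz inequality gives $t^2\le d\lambda t\chi$. Thus $\chi\ge t/(d\lambda)>0$. The branch can therefore be parameterized by $t$, and by uniqueness it consists of the equilibria with nearby demands. Finally, $\lambda_n'=1/\chi$, and the derivative of $\Phi(x(t))$ is $\av{\tau\xi}/\chi=\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:smooth}(i)]
By Corollary~\ref{co:limit} and the Arzel\`a--Ascoli theorem, it suffices to show that the functions $\lambda_n'=1/\chi$ are equicontinuous on $I$. Take $t,\hat t\in I$, depending on $n$, with $t-\hat t\to0$ as $n\to\infty$. Mark with a hat the quantities associated with $\hat t$. Then $\lambda-\hat\lambda\to0$. Since $\chi,\hat\chi\ge1/C$, we must prove that $\chi-\hat\chi\to0$. We say that $z\to0$ \emph{in measure} if $\av{\min(|z|,1)}\to0$.

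\emph{Step 1: the loads.} By hypothesis $c_e'\ge1/K$. So \eqref{eq:linear} and \eqref{eq:energy} give $\av{\xi^2}\le K\chi\le C\av{|\xi|}$, and therefore
\begin{equation}\label{eq:L2}
\av{\xi^2}\le C\quad\text{and}\quad\chi\le C\qquad\text{for all demands in }I.
\end{equation}
Integrating in $\lambda$ gives $\av{(x-\hat x)^2}\to0$.

\emph{Step 2: the coefficients.} Number the edges leaving a vertex as $1,\dots,k$. Their loads $x_i=\varphi_i\sum_{j\ne i}\varphi_j$ form the gradient of the function $\sum_{i<j}e^{u_i+u_j}$, which is strictly convex because $k\ge3$. Hence the map $(\varphi_i)\mapsto(x_i)$ is injective, and its restriction to $[\gamma,C]^k$ has a uniformly continuous inverse. By \eqref{eq:good}, $\varphi-\hat\varphi\to0$ in measure. Using \eqref{eq:good} again, the same holds for $q-\hat q$ and for the $\ell^1$ norms of the rows of $P-\hat P$ and $T-\hat T$. These quantities are bounded, so the means of their absolute values tend to zero.

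\emph{Step 3: the derivatives $a$ and $\hat a$.} We have no uniform bound on these vectors, so we compare both with a bounded one. For $\eps\in(0,1)$ let $a^\eps$ solve $(1+\eps)a^\eps=\hat Ta^\eps+\hat q$. Since $|\hat T|$ is stochastic, $\|\eps a^\eps\|_\infty\le C$. Also, the vector
\[
(\mathrm{Id}-\hat T)(\eps a^\eps)=\eps(\hat q-\eps a^\eps)
\]
is bounded by $C\eps$. Lemma~\ref{le:cancel} and \eqref{eq:good} imply
\[
\av{|\eps a^\eps|}\le\omega(\eps):=\inf_{0<\gamma<1}\Big(CC_\gamma\eps+\frac{C}{\log(1/\gamma)}\Big),
\]
and $\omega(\eps)\to0$ as $\eps\to0$. Next,
\[
(\mathrm{Id}-\hat T)(\hat a-a^\eps)=\eps a^\eps,\qquad
(\mathrm{Id}-T)(a-a^\eps)=\eps a^\eps+q-\hat q+(T-\hat T)a^\eps .
\]
For fixed $\eps$, Step 2 shows that both right-hand sides have mean absolute value at most $\omega(\eps)+o(1)$. Apply Lemma~\ref{le:cancel} to each equation. The sum of $|a_e-\hat a_e|$ over the edges whose tail is $\gamma$-good for both equilibria is then at most $2C_\gamma(\omega(\eps)+o(1))n$. Letting $n\to\infty$, then $\eps\to0$, and then $\gamma\to0$, we find that $a-\hat a\to0$ in measure.

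\emph{Step 4: conclusion.} Lemma~\ref{le:cancel} applied to $\hat a$, together with \eqref{eq:good}, shows that the fraction of edges with $|\hat a_e|>R$ tends to zero as $R\to\infty$, uniformly in $n$. The formula for $\xi$ in \eqref{eq:linear} and Steps 1--3 now give $\xi-\hat\xi\to0$ in measure. By \eqref{eq:L2} this implies $\av{|\xi-\hat\xi|}\to0$. Since $\chi=\av{\tau\xi}/\lambda$ and $\av{(\tau-\hat\tau)^2}\to0$, we conclude that $\chi-\hat\chi\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:smooth}(ii)]
Let $t\in I$. We first bound $\varphi$ from below. Inequality \eqref{eq:gibbs} with $u=\log\pi$ gives $\lambda_0t\le\av{c(0)x}$. Hence $\lambda t\ge\lambda_0t+\av{x^{d+1}}/K$. As $\av x\ge t/\log\Delta$, we get $\lambda\ge\lambda_0+1/C$. At an edge $e$ that minimizes $\varphi_e/\pi_e$,
\[
e^{\tau_e/\lambda}=\frac{\psi_e}{\varphi_e}\ge\frac1{\pi_e}\sum_{f:\,e\to f}\pi_f=e^{c_e(0)/\lambda_0}.
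\]
So $\tau_e\ge c_e(0)+1/C$, which forces $x_e\ge1/C$ and then $\varphi_e\ge1/C$. By the choice of $e$, all components of $\varphi$ are at least $1/C$. Consequently $|T_{ef}|\ge1/C$ for all siblings $e,f$.

Next we show that $\|z\|_\infty\le C\|z-Tz\|_\infty$ for all $z$. Put $m=\|z\|_\infty$ and $\rho=\|z-Tz\|_\infty$. Changing the sign of $z$ if necessary, let $z_e=m$, and let $f,f'$ be two siblings of $e$. For every edge $g$ and sign $\sigma$,
\[
\sum_h\big(|T_{gh}|m-\sigma T_{gh}z_h\big)\le m-\sigma z_g+\rho,
\]
and all terms on the left are nonnegative. The choice $(g,\sigma)=(e,1)$ gives $m+z_f\le C\rho$ and $m+z_{f'}\le C\rho$. The choice $(f,-1)$ then gives $m-z_{f'}\le C\rho$. Adding the last two bounds proves the claim.

The left-hand side of \eqref{eq:system} is holomorphic, and bounded by $C$ in the supremum norm, on a complex ball of radius $1/C$ around $(u,\lambda)$ in that norm. Cauchy's estimates bound its second derivatives, and we have just bounded the inverse of its Jacobian. The contraction proof of the implicit function theorem thus extends the branch $u(\lambda)$ holomorphically, with a uniform bound, to a disc whose radius does not depend on $n$. The same is true of $t=\av{\tau x}/\lambda$. Since $\chi\ge1/C$, the inverse function $\lambda_n$ is holomorphic and uniformly bounded on a disc of fixed radius around each point of $I$. By Montel's theorem its limits are analytic.

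The marginal costs have the same free-flow times, so the argument also applies to $W_n'=\tilde\lambda_n$. Corollary~\ref{co:limit} completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{th:singular}}\label{se:proof2}

In this section $c_e(x)=b_e+x^d$. The construction imitates an isolated subnetwork that starts to be used at $\lambda=\bar\lambda$, and whose load then grows like $(\lambda-\bar\lambda)^{1/d}$. For $d\ge2$ the slope of this function is unbounded, however small the subnetwork is. Exact isolation is impossible, but we show that the leakage can be made smaller than any fixed power of the subnetwork's contribution.

Let $\mathcal B_K$ be the set of vectors $b\in[1/K,K]^\E$ with $b_e=b_{\bar e}$ that differ from $1$ on at most $n/(4K)$ edges. For $b\in\mathcal B_K$ and $\lambda\in[2,5]$ define
\[
F_b(\lambda)=\max_y\{\lambda H(y)-\Phi(x)\},
\]
where $y$ ranges over the circulations. Testing with $y^\circ/4$ gives $F_b(\lambda)\ge1/10$. So the maximizer is a Markovian equilibrium, whose demand we denote by $t_b(\lambda)$. The function $F_b$ is convex with derivative $t_b$, and $t_b$ is the inverse of $\lambda_n$. Moreover $1/50\le t_b\le C$, the upper bound coming from Lemma~\ref{le:bounds}(a). Hence Lemma~\ref{le:bounds}(b) applies uniformly.

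\begin{lemma}\label{le:stable}
Let $b,b'\in\mathcal B_K$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item For $\lambda,\lambda'\in[2,5]$ we have $|t_b(\lambda)-t_b(\lambda')|\le C|\lambda-\lambda'|^{1/(d+1)}$.
\item If $\lambda\in[3,5]$ and $|F_b-F_{b'}|\le\zeta$ on $[\lambda-1,\lambda]$, then $|t_b(\lambda)-t_{b'}(\lambda)|\le C\zeta^{1/(d+2)}$.
\item If $b$ and $b'$ differ on at most $\vartheta n$ edges, then $|F_b-F_{b'}|\le C\vartheta$ on $[2,5]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Applying \eqref{eq:vi} to the equilibria at $\lambda$ and $\lambda'$ gives
\[
\av{|x-x'|^{d+1}}\le\av{(\tau-\tau')(x-x')}\le(\lambda-\lambda')(t-t')\le C|\lambda-\lambda'| .
\]
Since $t=\av{\tau x}/\lambda$ and the loads are bounded, (a) follows. For (b), assume $0<\zeta\le1$ and compare the derivatives with difference quotients on $[\lambda-h,\lambda]$. This gives the bound $2\zeta/h+Ch^{1/(d+1)}$, and we take $h=\zeta^{(d+1)/(d+2)}$. For (c), test each problem with the maximizer of the other.
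\end{proof}

Given a nonempty set $A$ of streets, let $\dep(e)$ be the graph distance between the set of endpoints of $e$ and the set of endpoints of $A$. This \emph{depth} changes by at most one along a turn.

\begin{lemma}\label{le:express}
There are $b_0\in(0,1)$ and $C_1$, depending only on $\Delta$ and $d$, such that for every integer $r\ge1$ and all large $n$ there is a nonempty set $A$ of streets with the following properties.
\begin{enumerate}[label=\textup{(\alph*)}]
\item At most $C_1r^22^{-r}n$ edges have depth at most $3r$.
\item For every $B\ge1$, the free-flow times $b_0$ on $A$ and $B$ elsewhere admit a Markovian equilibrium with $\lambda=1$. Its demand is at least $2e^{-C_1r}$, and it satisfies $\varphi_e,x_e\le C_1$ and $|\log\varphi_e|\le C_1Br$ for all $e$.
\end{enumerate}
\end{lemma}

\begin{proof}
In this proof the constants depend only on $\Delta$ and $d$. Choose an integer $M$ with $2^M\ge4\Delta^3$, and put $\ell=Mr$ and $b_0=1/(4(M+1))$.

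We first find a small set $U$ of edges, closed under reversal, that can be reached from every edge in at most $\ell$ turns. Select each street independently with probability $\ell2^{-\ell}$. By Lemma~\ref{le:graph}(b), all but $o(n)$ edges reach at least $2^\ell$ distinct streets within $\ell$ turns. Such an edge reaches no selected street with probability at most $e^{-\ell}$. Add the streets of all edges that reach no selected street. For some outcome this gives a set $U$ with $|U|\le C\ell2^{-\ell}n$. On the other hand $|U|\ge\Delta^{-\ell-1}n$, by the degree bound.

For each $e\in U$ choose $2^r$ distinct walks that start with $e$ and make $r$ turns. Extend each of them by at most $\ell$ turns so that it ends in $U$. Let $A$ consist of all the streets used. The number of edges of depth at most $3r$ is at most $C\Delta^{3r}(r+\ell)2^r|U|$, which proves (a).

Consider any Markovian equilibrium with $\lambda\ge1$ for the costs in (b), and let $e$ minimize $\varphi$ on $U$. If all edges on the walks chosen for $e$ had cost at most $2b_0$, iterating \eqref{eq:markov} would give
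\[
\varphi_e\ge2^re^{-2b_0(r+\ell)}\varphi_e=2^re^{-r/2}\varphi_e>\varphi_e .
\]
So some edge $g$ on these walks has $x_g^d>b_0$.

For fixed $n$ the loads tend to zero as $t\to0$, because $\Phi(x(t))$ is at most the potential of $ty^\circ$. Hence $\lambda_n(t)<1$ for small $t$. By Lemma~\ref{le:bounds}(a), $\lambda_n(t)>1$ for large $t$. By continuity there is an equilibrium with $\lambda=1$.

For this equilibrium Lemma~\ref{le:bounds}(a) bounds $\varphi$ and $x$ independently of $B$. In particular $\tau\le C$ on $A$, and $\varphi_g=x_g/\psi_{\bar g}\ge1/C$. Following the walk from $e$ to $g$ gives $\min_U\varphi=\varphi_e\ge e^{-Cr}$. Every $f\in U$ therefore has $x_f\ge\varphi_f\varphi_{\bar f}\ge e^{-2Cr}$, and the demand is
\[
\av{\tau x}\ge b_0\Delta^{-\ell-1}e^{-2Cr}.
\]
Finally, every edge reaches $U$ in at most $\ell$ turns and $\tau\le B+C$ everywhere, so $\log\varphi\ge-CBr$.
\end{proof}

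The next step turns the equilibrium costs of this auxiliary network into free-flow times. This makes the subnetwork start to fill at a prescribed value of $\lambda$.

\begin{lemma}\label{le:glue}
For every $p\ge1$ there is $K$ with the following property. For every $\vartheta\in(0,1/(8K)]$ there is $\kappa\in(0,\vartheta)$ such that, for all large $n$ and every $b\in\mathcal B_K$ that differs from $1$ on at most $n/(8K)$ edges, there are vectors $b^-\in\mathcal B_K$ and $b^{\bar\lambda}\in\mathcal B_K$, for $\bar\lambda\in[3,4]$, that agree with $b$ outside a set of at most $\vartheta n$ edges and satisfy
\begin{align}
|F_{b^{\bar\lambda}}(\lambda)-F_{b^-}(\lambda)|&\le\kappa^p&&\text{for }\lambda\in[2,\bar\lambda],\label{eq:left}\\
F_{b^{\bar\lambda}}(\lambda)-F_{b^-}(\lambda)&\ge\kappa(\lambda-\bar\lambda)^{1+1/d}-\kappa^p&&\text{for }\lambda\in[\bar\lambda,5].\label{eq:right}
\end{align}
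\end{lemma}

\begin{proof}
Choose $B\ge1$ such that $\nu:=\Delta e^{-B/2}\le e^{-(p+1)C_1}$, and then take $K\ge\max\{1/b_0,5(B+C_1^d)\}$. Constants may now depend on $B$ and $K$, but not on $r$ or $n$. Let $r$ be large and put $\kappa=e^{-C_1r}$. Mark with a hat the equilibrium of Lemma~\ref{le:express}, so that $\hat t=\av{\hat\tau\hat x}\ge2\kappa$. Define
\[
b^-_e=\begin{cases}5B&\text{if }\dep(e)\le3r,\\ b_e&\text{otherwise,}\end{cases}
\qquad
b^{\bar\lambda}_e=\begin{cases}\bar\lambda\hat\tau_e&\text{if }\dep(e)\le2r,\\ b^-_e&\text{otherwise.}\end{cases}
\]
For large $r$, Lemma~\ref{le:express}(a) shows that at most $\vartheta n$ edges are changed, and $\kappa<\vartheta$.

Fix $\lambda\in[2,5]$. We use a minus sign for the equilibrium of $b^-$ and no mark for that of $b^{\bar\lambda}$. In any Markovian equilibrium, an edge with $\tau_e/\lambda\ge B/2$ satisfies $\varphi_e\le\nu\max_{f:\,e\to f}\varphi_f$. Iterating this $r$ times and using $x_e\le C\varphi_e$, we obtain
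\begin{equation}\label{eq:leak}
\begin{aligned}
\hat x_e&\le C\nu^r&&\text{if }\dep(e)\ge r,\\
x^-_e&\le C\nu^r&&\text{if }\dep(e)\le2r,\\
x_e&\le C\nu^r&&\text{if }r\le\dep(e)\le2r .
\end{aligned}
\end{equation}

For a lower bound on $F_{b^{\bar\lambda}}(\lambda)$, test with $y^-+h\hat y$, where $h=(\lambda-\bar\lambda)_+^{1/d}$. Its entropy is at least $t^-+h\hat t$. Up to $C\nu^r$, its load is $h\hat x_e$ at depth at most $2r$ and $x_e^-$ elsewhere. Since $\av{\hat x^{d+1}}\le\hat t$,
\[
F_{b^{\bar\lambda}}(\lambda)\ge F_{b^-}(\lambda)+(\lambda-\bar\lambda)h\hat t-\frac{h^{d+1}}{d+1}\hat t-C\nu^r
\ge F_{b^-}(\lambda)+\kappa h^{d+1}-C\nu^r .
\]

For an upper bound, let $\lambda\le\bar\lambda$. Put $u_e=\log\hat\varphi_e$ if $\dep(e)\le r$, and $u_e=\log\varphi_e^-$ otherwise. Let $g_e=\log\sum_{f:\,e\to f}e^{u_f}-u_e$. By Lemmas~\ref{le:bounds}(b) and~\ref{le:express}(b), $\av{|g|}\le Cr$. Inequality \eqref{eq:gibbs} gives
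\[
F_{b^{\bar\lambda}}(\lambda)\le\av{\lambda g_ex_e-\Phi_e(x_e)} .
\]
We split the edges into three groups.
\begin{itemize}
\item If $\dep(e)<r$, then $\lambda g_e=\lambda\hat\tau_e\le b_e^{\bar\lambda}$, so the term is nonpositive.
\item The edges with $r\le\dep(e)\le2r$ contribute at most $Cr\nu^r$, by \eqref{eq:leak}.
\item If $\dep(e)>2r$, then $\lambda g_e=\tau_e^-$ and $\Phi_e=\Phi_e^-$. By convexity the term is at most $\tau_e^-x_e^--\Phi_e^-(x_e^-)$.
\end{itemize}
The last expression is nonnegative for every edge, and its mean over all edges is $F_{b^-}(\lambda)$. Thus $F_{b^{\bar\lambda}}(\lambda)\le F_{b^-}(\lambda)+Cr\nu^r$. By the choice of $B$, we have $Cr\nu^r\le\kappa^p$ for large $r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:singular}(i)]
Take $K$ from Lemma~\ref{le:glue} with $p=9(d+2)$. By the \emph{slope} of a function on an interval we mean its difference quotient between the endpoints. We construct vectors $b^{(j)}$ and nested intervals $J_j=[\bar\lambda_j-\eps_j,\bar\lambda_j]$, whose lengths are powers of $1/2$ that do not depend on $n$. Start with $b^{(0)}\equiv1$ and $J_0=[3,4]$. The slope of $t_{b^{(0)}}$ on $J_0$ is at most a constant $M_0$.

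At stage $j\ge1$ we choose $\vartheta_j\le\min(\vartheta_{j-1}/2,\eps_{j-1})$, where $\vartheta_0=\min(\vartheta,1/(8K))$. By Lemma~\ref{le:stable}, we can take $\vartheta_j$ so small that changing $b$ within $\mathcal B_K$ on $2\vartheta_jn$ edges changes $t_b$ by at most $2^{-j}\eps_{j-1}$ on $[3,5]$. Apply Lemma~\ref{le:glue} to $b^{(j-1)}$ with $\vartheta_j$, and call $\kappa_j$ the resulting constant. Let $\eps_j$ be the power of $1/2$ in $(\kappa_j^4/2,\kappa_j^4]$. Taking $\vartheta_j$ small enough also ensures that the errors $C\kappa_j^9$ below are at most $2^{-j}\eps_j$.

Divide $J_{j-1}$ into intervals of length $\eps_j$, and let $J_j$ be one on which $t_{b^-}$ has the smallest slope. This slope is at most $M_{j-1}+2^{1-j}$. Set $b^{(j)}=b^{\bar\lambda_j}$. By \eqref{eq:left} and Lemma~\ref{le:stable}(b), $|t_{b^{(j)}}-t_{b^-}|\le C\kappa_j^9$ on $J_j$. So the slope of $t_{b^{(j)}}$ on $J_j$ is at most
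\[
M_j:=M_{j-1}+2^{2-j}\le M_0+4 .
\]
To the right of $J_j$, convexity, \eqref{eq:left} and \eqref{eq:right} give
\begin{align*}
t_{b^{(j)}}(\bar\lambda_j+\eps_j)
&\ge\frac{F_{b^{(j)}}(\bar\lambda_j+\eps_j)-F_{b^{(j)}}(\bar\lambda_j)}{\eps_j}
\ge t_{b^-}(\bar\lambda_j)+\kappa_j\eps_j^{1/d}-\frac{2\kappa_j^p}{\eps_j}\\
&\ge t_{b^{(j)}}(\bar\lambda_j)+\frac{\eps_j}{\kappa_j}-C\kappa_j^9 .
\end{align*}
In the last step we used $d\ge2$ and $\eps_j\le\kappa_j^4$. All later stages together change at most $2\vartheta_{j+1}n$ edges, so they change these two slopes by at most $1$.

Any fixed number of stages can be performed when $n$ is large. On $G_n$ we perform a number of stages that tends to infinity slowly enough. In total at most $\vartheta n$ edges are changed. Pass to a subsequence along which each $J_j$ is eventually constant, the functions $t_b$ converge uniformly to a continuous function $t(\cdot)$, and the limits in Corollary~\ref{co:limit} exist. Then $\lambda(t(s))=s$ for $s\in[2,5]$. The slope of $t(\cdot)$ is at most $M_0+5$ on $J_j$, and at least $1/\kappa_j-2$ on $J_j'=[\bar\lambda_j,\bar\lambda_j+\eps_j]$.

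Let $\lambda_\infty$ be the common point of the intervals $J_j$. The intervals $t(J_j)$ and $t(J_j\cup J_j')$ contain $t_\infty=t(\lambda_\infty)>0$ and shrink to it. The slope of $\lambda(\cdot)$ is at least $1/(M_0+5)$ on the former, and tends to zero on the latter. Hence $\lambda(\cdot)$ is not differentiable at $t_\infty$. By Corollary~\ref{co:limit}, neither is $\Pi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:singular}(ii)]
We again proceed in stages, now with $p=2+4/\alpha$, $\bar\lambda=4$ and $\eps_j=\kappa_j^{2/\alpha}$. Consider the third difference
\[
\mathcal D_jF=F(4+\eps_j)-3F(4)+3F(4-\eps_j)-F(4-2\eps_j).
\]
Since $\kappa_j^p=\kappa_j^2\eps_j^2$ and $\kappa_j\le1/16$, inequalities \eqref{eq:left} and \eqref{eq:right} give
\[
\mathcal D_jF_{b^{\bar\lambda}}-\mathcal D_jF_{b^-}\ge\kappa_j\eps_j^2-8\kappa_j^p\ge\tfrac12\eps_j^{2+\alpha/2}.
\]
So one of the vectors $b^{\bar\lambda}$ and $b^-$ has $|\mathcal D_jF|\ge\eps_j^{2+\alpha/2}/4$, and we take it as $b^{(j)}$. By Lemma~\ref{le:stable}(c), if the numbers $\vartheta_j$ decrease fast enough, then the later stages preserve half of this bound.

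Pass to a subsequential limit as before. The limit $F$ of the functions $F_b$ satisfies $|\mathcal D_jF|\ge\eps_j^{2+\alpha/2}/8$ for all $j$. Suppose that $\Pi'$ is locally $\alpha$-H\"older. By Corollary~\ref{co:limit}, so is $\lambda'$. By \eqref{eq:L2}, $\lambda'$ is locally bounded away from zero, so the inverse function $t(\cdot)=F'$ has an $\alpha$-H\"older derivative near $4$. This gives $\mathcal D_jF=O(\eps_j^{2+\alpha})$, a contradiction.
\end{proof}

\appendix

\section{Missing proofs}\label{se:missing}

\begin{lemma}\label{le:graph}
A tree-like sequence has the following properties.
\begin{enumerate}[label=\textup{(\alph*)}]
\item Every edge can be reached from every other edge by a walk.
\item For each fixed $k$, only $o(n)$ vertices lie within distance $k$ of a cycle of length at most $k$.
\item If $z\in\R^\E$ and $\tau\in\R_+^\E$ satisfy $z_f-z_e\le\tau_e$ for all turns, then $\av{|z-m|}\le C\av\tau$ for some $m\in\R$.
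\item For every $\tau\in\R_+^\E$ there is $\bar D\in\R$ such that $\sum_{o,v}|\dist_\tau(o,v)-\bar D|\le Cn^2\av\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) At a vertex of degree at least three, the turns form a connected bipartite graph between the entering and the leaving edges. So the directed graph of turns is weakly connected. It carries the positive circulation $y^\circ$, and is therefore strongly connected.

(b) Fix $R$. Two distinct cycles of length at most $k$ and at distance at most $2R$ lie in a subgraph with at most $2k+2R$ vertices and more streets than vertices. For large $n$ this is excluded by (N3). The $R$-neighborhoods of these cycles are thus disjoint, so there are at most $n/R$ such cycles. Since $R$ is arbitrary and the degrees are bounded, (b) follows.

(c) Applying (N2) to level sets shows that a function $h$ on the vertices with median $m$ satisfies
\begin{equation}\label{eq:cheeger}
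\sum_v|h(v)-m|\le K\sum_{\text{streets }\{v,w\}}|h(v)-h(w)| .
\end{equation}
We have $\sum_{e\to f}y^\circ_{ef}(z_f-z_e)=0$ and $y^\circ\ge1/\Delta$, so $\sum_{e\to f}|z_f-z_e|\le2\Delta\sum_e\tau_e$. By the connectedness noted in (a), the oscillation of $z$ on the edges entering or leaving $v$ is at most the part of this sum that comes from the turns at $v$. Let $h(v)$ be the value of $z$ on one of these edges, and apply \eqref{eq:cheeger}.

(d) Moving one argument of $\dist_\tau$ across the street of $e$ changes its value by at most $\tau_e+\tau_{\bar e}$. Inequality \eqref{eq:cheeger} holds with the average in place of the median, at the cost of a factor $2$. Apply it to $\dist_\tau(\cdot,v)$ for each $v$, and then to the function $v\mapsto\frac1n\sum_o\dist_\tau(o,v)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:exist}]
By \eqref{eq:vi} and the convexity of $\Phi$, a Markovian equilibrium maximizes $\lambda H-\Phi$.

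Conversely, let $y\ne0$ be a maximizer. If $x_e>0$ and $y_{ef}=0$ for some turn, then adding $\eps y^\circ$ increases $H$ by order $\eps\log(1/\eps)$ and $\Phi$ by $O(\eps)$, which is impossible. By Lemma~\ref{le:graph}(a), $y$ is positive on all turns. The Lagrange conditions for the conservation constraints give a positive vector $\varphi$ with $y_{ef}/x_e=e^{-\tau_e/\lambda}\varphi_f/\varphi_e$. Summing over $f$ yields $\varphi_e=e^{-\tau_e/\lambda}\psi_e$.

Reversing all turns preserves $H$ and $\Phi$, so the strict convexity of $\Phi$ implies $x_e=x_{\bar e}$. Hence $\varphi_{\bar e}\psi_e=\varphi_e\psi_{\bar e}$, and $(\varphi_{\bar e}\varphi_f)$ is a circulation. It has the same irreducible transition matrix as $y$, so it is proportional to $y$. Rescaling $\varphi$ gives \eqref{eq:markov}.

Given $t>0$, minimize $\Phi$ over the circulations with $H(y)\ge t$. This convex problem is coercive, and a multiple of $y^\circ$ is strictly feasible. A solution therefore maximizes $\lambda H-\Phi$ for some $\lambda\ge0$. The solution is nonzero, so $\lambda>0$ and $H(y)=t$. This proves existence.

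A Markovian equilibrium with demand $t$ solves this minimization problem. By strict convexity, $x$ is therefore determined by either $t$ or $\lambda$. The identity $\lambda t=\av{\tau x}$ determines the other parameter. The Perron--Frobenius theorem determines $\varphi$ up to a factor, which is fixed by $x$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:bounds}]
(a) Let $\varphi_e=m$ be the largest component of $\varphi$, and put $\eps=1/(K\Lambda)$. Then $\psi_e=e^{\tau_e/\lambda}m\ge(1+\eps)m$. So $e$ has two successors $f,f'$ with $\varphi_f,\varphi_{f'}\ge\eps m/\Delta$. They are siblings, whence $x_f\ge(\eps m/\Delta)^2$. On the other hand $e^{\tau_f/\lambda}=\psi_f/\varphi_f\le\Delta^2/\eps$, so
\[
x_f^d/K\le\tau_f\le\Lambda\log(\Delta^2/\eps).
\]
This bounds $m$, and every load is at most $\Delta m^2$.

(b) We have $\lambda t=\av{\tau x}\ge\av x/K\ge t/(K\log\Delta)$. Comparison with $ty^\circ$ gives $\lambda t\le(d+1)\Phi(x)\le C$. So $1/C\le\lambda\le C$, and by (a) the vectors $\varphi$, $x$ and $\tau$ are bounded.

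Along a turn, $\log\varphi_f-\log\varphi_e\le\tau_e/\lambda$. By Lemma~\ref{le:graph}(c), $\av{|\log\varphi-m|}\le C$ for some $m$. Since $\av x\ge1/C$ and $x_e\le C\varphi_e$, at least $n/C$ edges have $|\log\varphi_e|\le C$. Therefore $|m|\le C$.
\end{proof}

The proof of Theorem~\ref{th:approx} rests on the following bound for distances, which holds for all edge lengths simultaneously.

\begin{lemma}\label{le:distance}
Fix $L\ge1$ and $\eps\in(0,1)$. For all large $n$ the following holds. If $y$ is a circulation with $H(y)\ge1/L$ and loads $x_e\le L$, and $\mu$ is diffuse with $t(\mu)=H(y)$, then
\[
\frac1n\sum_{o,v}\mu^{(o,v)}\dist_\tau(o,v)\le\av{\tau x}+\eps\av\tau\qquad\text{for all }\tau\in\R_+^\E .
\]
\end{lemma}

\begin{proof}
Normalize $\tau$ so that $\av\tau=1$, and then add $\eps$ to every component. This increases distances, and increases $\av{\tau x}$ by at most $\eps L\Delta$. Since $\eps$ is arbitrary, it suffices to bound the left-hand side by $\av{\tau x}+2\eps$ when $\tau_e\ge\eps$ for all $e$ and $\av\tau\le1+\Delta$. Constants may now depend on $L$ and $\eps$. Put
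\[
\beta=\frac{H(y)}{\av{\tau x}+\eps}\in[1/C,C].
\]
We will show that the number $\bar D$ of Lemma~\ref{le:graph}(d) satisfies
\begin{equation}\label{eq:goal}
\bar D\le\beta^{-1}\log n+C .
\end{equation}
This is enough. Indeed, $\mu$ is diffuse, so the $\mu$-average of the distances is at most $\bar D+C$. The left-hand side in the statement is then at most $H(y)/\beta+o(1)$.

\emph{Step 1: weights on destinations.} Let $D_e(v)$ be the minimum $\tau$-length of a walk that starts with $e$ and ends at the vertex $v$. A positive matrix can be scaled to have any positive row and column sums with equal totals \citep{Sin}. So there are positive numbers $\omega_v$ and $Z_e$ such that
\[
m_e(v)=\frac{\omega_ve^{-\beta D_e(v)}}{Z_e}
\qquad\text{satisfies}\qquad
\sum_vm_e(v)=1,\quad\sum_em_e(v)=\frac{|\E|}n\le\Delta .
\]
For a turn $e\to f$, the \emph{gap} $\tau_e+D_f(v)-D_e(v)$ is nonnegative. Hence $Z_e\ge e^{-\beta\tau_e}Z_f$, and
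\begin{equation}\label{eq:monotone}
m_f(v)\ge e^{-\beta(\tau_e+D_f(v)-D_e(v))}\,m_e(v).
\end{equation}
If $v$ is not the head of $e$, fix a successor $\sigma_v(e)$ with gap zero. Iterating $\sigma_v$ gives a walk from $e$ to $v$, which we call \emph{canonical}. The weights $m_\cdot(v)$ do not decrease along it.

\emph{Step 2: entropy forces ties.} Define
\[
\Theta_e=\frac{e^{-\beta\tau_e}}{Z_e}\sum_{f:\,e\to f}Z_f-1
=\sum_vm_e(v)\Big[\sum_{f:\,e\to f}e^{-\beta(\tau_e+D_f(v)-D_e(v))}-1\Big].
\]
Inequality \eqref{eq:gibbs} with $u=\log Z$ gives $H(y)\le\beta\av{\tau x}+L\av{\Theta_+}$. Thus $\av{\Theta_+}\ge\beta\eps/L$.

Given $R$, call $e$ a \emph{$v$-tie} if $v$ is not its head and some successor other than $\sigma_v(e)$ has gap at most $R$. The bracket above is always at most $\Delta$. If $v$ is not the head of $e$ and $e$ is not a $v$-tie, it is at most $\Delta e^{-\beta R}$. If $v$ is the head of $e$, each gap is the length of a walk from $v$ to itself, and such a walk contains a cycle. By Lemma~\ref{le:graph}(b), these gaps all exceed $R$ except for $o(n)$ edges $e$. Choosing a large constant $R$, we find a constant $\beta_1>0$ such that, for large $n$,
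\begin{equation}\label{eq:ties}
\sum_v\ \sum_{e\text{ a $v$-tie}}m_e(v)\ge\beta_1n .
\end{equation}

\emph{Step 3: ties force cycles.} For $\theta>0$ let $S_v(\theta)=\{e:m_e(v)\ge\theta\}$. Let $\Gamma_v(\theta)$ be the undirected graph formed by $v$ and the streets of these edges. It is connected, because $S_v(\theta)$ contains the canonical walks of its edges. Let $k_v(\theta)$ be its number of streets, minus its number of vertices, plus one. With $\rho=e^{-\beta R}$, we claim that
\begin{equation}\label{eq:count}
\text{the number of $v$-ties in $S_v(\theta)$ is at most $Ck_v(\rho\theta)$.}
\end{equation}

Put $\Gamma=\Gamma_v(\rho\theta)$ and $k=k_v(\rho\theta)$. Call a vertex $w\ne v$ a \emph{fork} if it has two leaving edges $f,f'\in S_v(\rho\theta)$ with $|D_f(v)-D_{f'}(v)|\le R$. By \eqref{eq:monotone}, the head of a $v$-tie in $S_v(\theta)$ is a fork, so it suffices to count forks.

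Let $\Gamma'$ be obtained from $\Gamma$ by repeatedly deleting vertices of degree one other than $v$. At a fork, the reversed canonical walk of $f$ followed by the canonical walk of $f'$ is a walk from $v$ to $v$ without U-turns. None of its vertices is ever deleted, so it lies in $\Gamma'$. In particular there are no forks if $k=0$.

If $k\ge1$, then $\sum_w(\deg_{\Gamma'}w-2)=2k-2$. So $\Gamma'$ consists of at most $2k$ special vertices, namely $v$ and the vertices of degree at least three, joined by at most $3k$ chains of vertices of degree two. Consider two forks in the interior of one chain, $j$ steps apart. Let $f_1,f_2$ be their leaving edges in the direction from the first to the second, and $g_1,g_2$ their leaving edges in the other direction. The canonical walk of $f_1$ passes through $f_2$, and that of $g_2$ passes through $g_1$. Therefore
\[
2j\eps\le\big(D_{f_1}(v)-D_{f_2}(v)\big)+\big(D_{g_2}(v)-D_{g_1}(v)\big)\le2R .
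\]
Each chain thus contains at most $1+R/\eps$ forks, which proves \eqref{eq:count}.

\emph{Step 4: small sets contain few ties.} Let $\eta\in(0,1)$, take $\delta$ from (N3), and put $\theta_0=2\Delta/(\rho\delta n)$. Let $\theta\ge\theta_0$, and suppose that $S_v(\rho\theta)$ is nonempty. The number $N$ of vertices of $\Gamma_v(\rho\theta)$ satisfies
\[
N\le2|S_v(\rho\theta)|\le\frac{2\Delta}{\rho\theta}\le\delta n ,
\]
so $k_v(\rho\theta)\le\eta N+1$. If $N\ge1/\eta$, this is at most $4\eta|S_v(\rho\theta)|$. If $N<1/\eta$, then $k_v(\rho\theta)\le1$, and it is zero unless $v$ lies within distance $1/\eta$ of a cycle of length at most $1/\eta$. Since $\int_0^\infty|S_v(\theta)|\,d\theta\le\Delta$, Lemma~\ref{le:graph}(b) and \eqref{eq:count} give
\[
\sum_v\int_{\theta_0}^1\#\{v\text{-ties in }S_v(\theta)\}\,d\theta\le C\eta n+o(n),
\]
where $C$ does not depend on $\eta$. Fix $\eta$ so that this is at most $\beta_1n/2$ for large $n$. The same integral over $[0,1]$ is the left-hand side of \eqref{eq:ties}. Consequently
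\[
\sum_{e,v}\min\{m_e(v),\theta_0\}=\sum_v\int_0^{\theta_0}|S_v(\theta)|\,d\theta\ge\frac{\beta_1n}2 .
\]
The pairs with $m_e(v)<\beta_1/(4\Delta n)$ contribute at most $\beta_1n/4$, and $\theta_0\le C/n$. So there is a set $Q$ of at least $n^2/C$ pairs $(e,v)$ with $m_e(v)\ge1/(Cn)$.

\emph{Step 5: conclusion.} By Lemma~\ref{le:graph}(c), $\av{|\log Z-z|}\le C$ for some $z\in\R$. For every edge $g$ with head $v$ we have $\omega_v\le e^{\beta\tau_g}Z_g$, and so $\sum_v(\log\omega_v-z)_+\le Cn$. If $(e,v)\in Q$ and $o$ is the tail of $e$, then
\[
\beta\dist_\tau(o,v)\le\beta D_e(v)\le\log n+C+(\log\omega_v-z)_++|\log Z_e-z| .
\]
The last two terms have bounded average over $Q$. By Lemma~\ref{le:graph}(d), so does $|\dist_\tau(o,v)-\bar D|$. This proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:approx}]
Let $\lambda,\varphi,x,\tau$ describe the Markovian equilibrium with demand $t$. All estimates below are uniform in $t\in I$ and in $\mu$.

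The Wardrop condition and Lemma~\ref{le:distance} give $\av{\tau^*x^*}\le\av{\tau^*x}+o(1)\av{\tau^*}$. Since $x$ is bounded, \eqref{eq:costs} implies $\av{(x^*)^{d+1}}\le C\av{1+(x^*)^d}$. Hence $\av{(x^*)^{d+1}}\le C$ and $\av{\tau^*}\le C$. Therefore
\begin{equation}\label{eq:half1}
\av{\tau^*(x^*-x)}\le o(1).
\end{equation}

Next we bound the $\tau$-distances from below. Iterating \eqref{eq:markov} gives, for every edge $e_1$ and every $k\ge1$,
\[
\sum_{e_1\to e_2\to\dots\to e_k}e^{-(\tau_{e_1}+\dots+\tau_{e_{k-1}})/\lambda}\,\varphi_{e_k}=\varphi_{e_1}\le C .
\]
Fix an origin $o$ and $\eps,\gamma\in(0,1)$. A $\gamma$-good vertex $v\ne o$ with $\dist_\tau(o,v)\le(1-\eps)\lambda\log n$ is reached by a shortest path with at most $C\log n$ edges. This path contributes at least $\gamma n^{\eps-1}$ to one of the sums above. So there are at most $C\gamma^{-1}n^{1-\eps}\log n=o(n)$ such vertices. We now use \eqref{eq:good}, the diffuseness of $\mu$, and the fact that $\eps$ and $\gamma$ are arbitrary. Together with \eqref{eq:wardrop} they give
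\begin{equation}\label{eq:half2}
\av{\tau x^*}\ge\frac1n\sum_{o,v}\mu^{(o,v)}\dist_\tau(o,v)\ge\lambda t-o(1)=\av{\tau x}-o(1).
\end{equation}

By \eqref{eq:costs}, \eqref{eq:half1} and \eqref{eq:half2},
\[
\av{|x^*-x|^{d+1}}\le K\av{(\tau^*-\tau)(x^*-x)}\le o(1).
\]
It follows that $\SC_n^*(\mu)/n=\av{\tau x}+o(1)=t\lambda_n(t)+o(1)$. The same argument for the marginal costs shows that the optimal loads approach $\tilde x(t)$, so $\widetilde{\SC}_n(\mu)/n=W_n(t)+o(1)$. Since $W_n(t)\ge t/(K\log\Delta)$, we may divide the two estimates.
\end{proof}

\section{List of symbols}\label{se:symbols}

\begin{tabular}{p{.17\textwidth}p{.76\textwidth}}
$\av z$ & $n^{-1}\sum_ez_e$\\
$a,\ \xi,\ \chi$ & derivatives of $\log\varphi$, $x$, $t$ with respect to $\lambda$\\
$c_e,\ b_e$ & cost function and free-flow time of edge $e$\\
$d,\ \Delta,\ K$ & degree of the costs, maximum vertex degree, uniformity constant\\
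$\bar e,\ e\to f$ & reverse of edge $e$, turn from $e$ to $f$\\
$F_b,\ t_b$ & maximum of $\lambda H-\Phi$ and its derivative, Section~\ref{se:proof2}\\
$H(y)$ & entropy of the circulation $y$\\
$P,\ T$ & turning probabilities, signed matrix of Section~\ref{se:proof1}\\
$t(\mu)$ & normalized total demand\\
$W_n$ & normalized optimal social cost in the Markovian model\\
$x^*,\ x(t)$ & Wardrop loads, Markovian loads\\
$\lambda,\ \varphi,\ \psi,\ \tau$ & Markovian equilibrium and associated quantities, \eqref{eq:markov}\\
$\Pi$ & limit PoA function, Definition~\ref{de:limit}\\
$\Phi$ & normalized Beckmann potential
\end{tabular}

\begin{thebibliography}{99}\small

\bibitem[Akamatsu(1996)]{Aka96}
Akamatsu, T. (1996). Cyclic flows, Markov process and stochastic traffic assignment. \emph{Transportation Res. Part B}, 30.

\bibitem[Akamatsu(1997)]{Aka97}
Akamatsu, T. (1997). Decomposition of path choice entropy in general transport networks. \emph{Transportation Sci.}, 31.

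\bibitem[Aldous(2008)]{Ald}
Aldous, D.~J. (2008). Cost-volume relationship for flows through a disordered network. \emph{Math. Oper. Res.}, 33. arXiv:cond-mat/0502346.

\bibitem[Aldous and Bhamidi(2010)]{AB}
Aldous, D.~J. and Bhamidi, S. (2010). Edge flows in the complete random-lengths network. \emph{Random Structures Algorithms}, 37.

\bibitem[Alon et~al.(2002)]{AHL}
Alon, N., Hoory, S., and Linial, N. (2002). The Moore bound for irregular graphs. \emph{Graphs Combin.}, 18.

\bibitem[Baillon and Carlier(2012)]{BCa}
Baillon, J.-B. and Carlier, G. (2012). From discrete to continuous Wardrop equilibria. \emph{Netw. Heterog. Media}, 7.

\bibitem[Baillon and Cominetti(2008)]{BCo}
Baillon, J.-B. and Cominetti, R. (2008). Markovian traffic equilibrium. \emph{Math. Program.}, 111.

\bibitem[Beckmann et~al.(1956)]{BMW}
Beckmann, M.~J., McGuire, C.~B., and Winsten, C.~B. (1956). \emph{Studies in the Economics of Transportation}. Yale University Press.

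\bibitem[Berestycki et~al.(2018)]{BLPS}
Berestycki, N., Lubetzky, E., Peres, Y., and Sly, A. (2018). Random walks on the random graph. \emph{Ann. Probab.}, 46.

\bibitem[Bhamidi et~al.(2017)]{BHH}
Bhamidi, S., van der Hofstad, R., and Hooghiemstra, G. (2017). Universality for first passage percolation on sparse random graphs. \emph{Ann. Probab.}, 45.

\bibitem[Bollob\'as(1988)]{Bol}
Bollob\'as, B. (1988). The isoperimetric number of random regular graphs. \emph{European J. Combin.}, 9.

\bibitem[Bordenave and Lacoin(2022)]{BL}
Bordenave, C. and Lacoin, H. (2022). Cutoff at the entropic time for random walks on covered expander graphs. \emph{J. Inst. Math. Jussieu}, 21. arXiv:1812.06769.

\bibitem[Colini-Baldeschi et~al.(2020)]{CCMS}
Colini-Baldeschi, R., Cominetti, R., Mertikopoulos, P., and Scarsini, M. (2020). When is selfish routing bad? The price of anarchy in light and heavy traffic. \emph{Oper. Res.}, 68.

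\bibitem[Cominetti et~al.(2024a)]{CDSa}
Cominetti, R., Dose, V., and Scarsini, M. (2024a). The price of anarchy in routing games as a function of the demand. \emph{Math. Program.}, 203. arXiv:1907.10101.

\bibitem[Cominetti et~al.(2024b)]{CDSb}
Cominetti, R., Dose, V., and Scarsini, M. (2024b). Phase transitions of the price-of-anarchy function in multi-commodity routing games. \emph{Transportation Res. Part B}, 182. arXiv:2305.03459.

\bibitem[D'Ambrosio(2026)]{DAm}
D'Ambrosio, I. (2026). An exact counterexample to affine-like price-of-anarchy shape in quartic BPR routing. arXiv:2609.26179.

\bibitem[Griffiths(1969)]{Gri}
Griffiths, R.~B. (1969). Nonanalytic behavior above the critical point in a random Ising ferromagnet. \emph{Phys. Rev. Lett.}, 23.

\bibitem[Harfouche et~al.(2024)]{HPZ}
Harfouche, R., Piccioli, G., and Zdeborov\'a, L. (2024). Integer traffic assignment problem: algorithms and insights on random graphs. arXiv:2405.10763.

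\bibitem[Leighton and Rao(1999)]{LR}
Leighton, T. and Rao, S. (1999). Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. \emph{J. ACM}, 46.

\bibitem[O'Hare et~al.(2016)]{OCW}
O'Hare, S.~J., Connors, R.~D., and Watling, D.~P. (2016). Mechanisms that govern how the price of anarchy varies with travel demand. \emph{Transportation Res. Part B}, 84.

\bibitem[Roughgarden and Tardos(2002)]{RT}
Roughgarden, T. and Tardos, \'E. (2002). How bad is selfish routing? \emph{J. ACM}, 49.

\bibitem[Sinkhorn(1967)]{Sin}
Sinkhorn, R. (1967). Diagonal equivalence to matrices with prescribed row and column sums. \emph{Amer. Math. Monthly}, 74.

\bibitem[Skinner(2015)]{Ski}
Skinner, B. (2015). Price of anarchy is maximized at the percolation threshold. \emph{Phys. Rev. E}, 91. arXiv:1404.2935.

\bibitem[Valiant and Roughgarden(2010)]{VR}
Valiant, G. and Roughgarden, T. (2010). Braess's paradox in large random graphs. \emph{Random Structures Algorithms}, 37.

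\bibitem[Wang et~al.(2026)]{WSW}
Wang, J., Shao, H., and Wu, T. (2026). Regularity of the price of anarchy in routing games over the multivariate demand space. arXiv:2610.16185.

\bibitem[Wardrop(1952)]{War}
Wardrop, J.~G. (1952). Some theoretical aspects of road traffic research. \emph{Proc. Inst. Civil Engineers, Part II}, 1.

\bibitem[Yeung and Saad(2012)]{YS}
Yeung, C.~H. and Saad, D. (2012). Competition for shortest paths on sparse graphs. \emph{Phys. Rev. Lett.}, 108. arXiv:1202.0213.

\bibitem[Youn et~al.(2008)]{YGJ}
Youn, H., Gastner, M.~T., and Jeong, H. (2008). Price of anarchy in transportation networks: efficiency and optimality control. \emph{Phys. Rev. Lett.}, 101.

\end{thebibliography}

\end{document}
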